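# The Price of Writing on a Facade: Exact Asymptotics of Cost Constrained Dyadic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dyadic probability mass function (pmf) on blocks of $k$ symbols is to approximate a memoryless target of full support on a finite alphabet, under finitely many strictly feasible average cost constraints. For one constraint, cost constrained geometric Huffman coding (ccGHC) is known to exceed the non-dyadic optimum of the Kullback-Leibler distance by $o(k)$. Here the smallest possible excess is determined up to a vanishing term. Depending on an arithmetic property of the optimal pmf, it either tends to $\log_2(4\ln 2/e)\approx0.0285$ bits per block or follows an explicit bounded sequence with exponentially small error. For almost every optimal pmf, the exact exponent of convergence is found. For fixed rational data, an algorithm running in time polynomial in $k$ attains the optimum up to an exponentially small term. For one active constraint and sufficiently fine bisection, the excess of ccGHC is shown to be $O(\sqrt k)$, and this order is attained on some instances.

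## I. Introduction

The facade design of the RWTH ICT cubes uses three kinds of slats, of widths $0.18$ m, $0.18$ m and $0.31$ m. The sequence of slats should look random, and its average width is limited by a shadowing budget. Böcherer, Altenbach, Malsbender and Mathar [1] write a text into this sequence by parsing a bit stream with a full prefix-free code and mapping each codeword to a block of $k$ slats. They design the code with their algorithm ccGHC. Their main result [1, Prop. 1] is that it respects the budget and that its Kullback-Leibler (KL) distance *per symbol* tends to the optimum over all pmfs. The excess per block is thus $o(k)$. This leaves three questions.

- Q1. How large is the excess of the best code?
- Q2. Can such a code be found without listing all blocks?
- Q3. How close to the best code is ccGHC?

Without a cost constraint, geometric Huffman coding (GHC) is optimal and loses at most one bit per block [2]. The constrained problem is developed further in [3], and GHC-based shaping codes are evaluated numerically in [4]. We know of no earlier rate of convergence or converse for the constrained problem. For fixed-length matchers, the distance grows logarithmically in $k$ [5], [6].

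The closest precise result concerns source coding, where the arguments of the KL distance are reversed and there is no cost. Szpankowski [7] showed that the redundancy of Huffman block codes converges or oscillates according to whether a log-probability ratio is irrational or rational. We borrow this dichotomy, and the Fourier approach to it, from [7], [8]. Metric Diophantine approximation of log-probabilities was applied to source codes in [9].

The rest of this work answers Q1–Q3 asymptotically, for a fixed alphabet. The $o(k)$ is replaced by an explicit quantity below $0.087$ bits, with a matching converse, for any finite number of strictly feasible constraints. A linear program followed by rounding attains it. By contrast, the excess of ccGHC can have order $\sqrt k$, and this happens for one of the two budgets used in [1].

## II. Approach

### A. Problem Modelling

Logarithms are to base 2. Let $t$ be a positive pmf on $\{1,\dots,m\}$, $m\ge2$. Let $W\in\mathbb R^{J\times m}$ be a cost matrix and $S\in\mathbb R^J$ a budget. We assume throughout that $W\hat p<S$ componentwise for some pmf $\hat p$.

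Let $p^*$ minimize $D(p\|t)$ subject to $Wp\le S$, and put $\mathsf D=D(p^*\|t)$. The KKT conditions give $\lambda\ge0$ with
$$p_i^*\propto t_i2^{-(W^T\lambda)_i},\qquad \lambda^T(S-Wp^*)=0 .$$

For a nonnegative vector $y$ indexed by blocks $x\in\{1,\dots,m\}^k$, put
$$\bar y_i=\frac1k\sum_xy(x)\,\#\{l:x_l=i\}.$$
A pmf $y$ is *feasible* if $W\bar y\le S$. It is *dyadic* if its nonzero entries are powers of two. As in [2], zero entries are allowed. The *excess* of $y$ is $\Delta(y)=D(y\|t^k)-k\mathsf D$. Substituting the form of $p^*$ gives the identity of [1, Lemma 2],
$$\Delta(y)=D(y\|p^{*k})+k\lambda^T(S-W\bar y).\tag{1}$$
We want to determine
$$\Delta_k=\min\{\Delta(d): d\text{ dyadic and feasible}\}.$$
The data $t,W,S$ stay fixed as $k\to\infty$, and $c$ denotes positive constants that do not depend on $k$.

### B. Relaxation and Rounding

Let $\psi$ be the piecewise linear function that agrees with $y\log y$ at all powers of two, with $\psi(0)=0$. For a positive pmf $p$, define the convex function
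$$F_p(y)=\sum_x\big[\psi(y(x))-y(x)\log p^k(x)\big].$$
For dyadic $d$, we have $F_p(d)=D(d\|p^k)$.

Fix $\mu>0$ with $2^{-\mu}>\max_ip_i^*$, and put
$$\delta=2^{-\lceil\mu k\rceil},\qquad \eta=2(k+1)^m\delta\max_{j,i}|W_{ji}|.$$
A *type class* consists of all permutations of one block. There are at most $(k+1)^m$ type classes.

**Algorithm 1.**

1. Minimize $F_t(y)$, to within $\delta$, over the pmfs $y$ that are constant on type classes and satisfy $W\bar y\le S-\eta\mathbf 1$ and $2^{-k^2}\le y(x)\le\delta$.
2. In each type class $T$, let $y_T$ be the common value and $a$ the power of two with $a\le y_T<2a$. Give the value $2a$ to the lexicographically first $\lceil|T|(y_T/a-1)\rceil$ blocks and the value $a$ to the others.
3. Scan the blocks by nonincreasing value, keeping them until their values sum to 1. Set the remaining values to zero.

Step 3 is the truncation used in [2, Lemma 1].

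### C. Asymptotic Achievability and Converse

Write $\{z\}$ for the fractional part of $z$, and $\|z\|$ for the maximum-norm distance from $z$ to the nearest integer vector. For a positive pmf $p$, let $\gamma_i=\log(p_1/p_i)$. The *order* $M$ of $p$ is the least positive integer with $M\gamma\in\mathbb Z^m$, or $\infty$ if there is none.

For $M=\infty$, define
$$\rho_\infty=\log\frac{4\ln2}{e}=0.02853\ldots,\qquad N_k=\min\Big\{n\ge1:\|n\gamma\|\le\frac{\log k}{\sqrt k}\Big\}.$$
Then $N_k\to\infty$, and Dirichlet's approximation theorem gives $N_k\le k^{(m-1)/2}$ for large $k$.

For $M<\infty$, put $q=2^{1/M}$ and define
$$\tau_k=\big\{M\log(M(q-1))+Mk\log p_1\big\},$$
$$\rho_M(\tau)=2+\log(M(q-1))-\frac{\tau}{M}-\frac{q^{1-\tau}}{M(q-1)} .$$
In the propositions, these quantities refer to $p=p^*$.

**Proposition 1.**

(a) *If $M=\infty$, then $|\Delta_k-\rho_\infty|\le N_k^{-2}$ for all large $k$. In particular, $\Delta_k\to\rho_\infty$.*

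(b) *If $M<\infty$, then $\Delta_k=\rho_M(\tau_k)+O(2^{-ck})$.*

(c) *If $p^*$ lies outside a certain Lebesgue null set of pmfs, then $|\Delta_k-\rho_\infty|\le k^{-(m-1)+o(1)}$. This exponent is exact: for all large $K$,*
$$\max_{K\le k<2K}(\Delta_k-\rho_\infty)\ge cK^{-(m-1)}.$$

*In every case, $\Delta_k\le\sigma+O(2^{-ck})$, where $\sigma=1-\log e+\log\log e=0.08607\ldots$*

*Proof:* See Sections IV-B and IV-C.

The number $\sigma$ is Gallager's constant [10]. The number $\rho_\infty$ also occurs in the redundancy of run-length codes [11].

**Proposition 2.** *For all large $k$, Algorithm 1 returns a feasible dyadic pmf $d$ with*
$$\Delta(d)\le\Delta_k+O(k^{m+2}2^{-\mu k}),\qquad k\lambda^T(S-W\bar d)\to0 .$$
*For fixed rational $t,W,S,\mu$, it runs in time polynomial in $k$. Its output is the number of codewords of each length in each type class.*

*Proof:* See Section IV-B.

Thus, for each constraint with a positive multiplier, the unused budget of the whole block vanishes.

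### D. Performance of ccGHC

Consider a single cost vector $w$ with $\min_iw_i<S<w^Tt$, so that $\lambda>0$ and $w^Tp^*=S$. Given a multiplier $\xi$, GHC returns a dyadic minimizer of
$$D(d\|t^k)+\xi k\,w^T\bar d\tag{2}$$
[2, Prop. 1]. We allow any deterministic rule for ties.

The algorithm ccGHC bisects an interval $[\ell,u]$. The midpoint replaces $u$ if its GHC output is feasible, and replaces $\ell$ otherwise. Once $u-\ell<\epsilon$, the GHC output at $u$ is returned. We call it $d_k^{\rm cc}$.

We take $\epsilon\le k^{-m/2}$ and a fixed initial interval with $0\le\ell_0<\lambda<u_0$. The numbers $\ell_0+(u_0-\ell_0)j2^{-i}$, with integers $i\ge0$ and $0\le j\le2^i$, are called *grid points*.

**Proposition 3.** *In this setting, the following hold.*

(a) *Always, $\Delta(d^{\rm cc}_k)=O(\sqrt k)$. If $M=\infty$, then $\Delta(d_k^{\rm cc})=\rho_\infty+O(\sqrt k/N_k)$. In particular, for $m\ge3$ and almost every $p^*$, we have $\Delta(d_k^{\rm cc})\to\rho_\infty$.*

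(b) *Suppose that $M<\infty$, that $p^*$ is not dyadic, and that $\lambda$ is not a grid point. Then $\Delta(d_k^{\rm cc})\ge c\sqrt k$ for at least one of any two consecutive large values of $k$.*

(c) *Suppose that the pair $(t_i,w_i)$ takes exactly two values. Then, for almost every $S$ with $\lambda\in(\ell_0,u_0)$,*
$$\limsup_{k\to\infty}\frac{\Delta(d_k^{\rm cc})}{\log k}=\infty .$$

*Proof:* See Section IV-D.

## III. Returning to the ICT Cubes

The facade has $t=(1,1,1)^T/3$ and $w=(0.18,0.18,0.31)^T$. Two budgets are used in [1].

For $S=0.2063$, the optimal pmf is $p^*=(1037,1037,526)^T/2600$. Since $\log(1037/526)$ is irrational, the excess of the best code tends to $0.02853\ldots$ bits per block.

For $S=0.206$, the optimal pmf is $p^*=(2,2,1)^T/5$, which has order $M=1$. Hence
$$\Delta_k=2-\tau_k-2^{1-\tau_k}+O(2^{-ck}),\qquad \tau_k=\{-k\log5\}.$$
The limit points of $\Delta_k$ fill the interval $[0,\sigma]$. The multiplier is $\lambda=100/13$, which is not a grid point when $\ell_0$ and $u_0$ are integers. By Proposition 3(b), ccGHC then loses order $\sqrt k$ bits on at least one of any two consecutive large blocklengths. Algorithm 1 eventually loses less than $0.087$ bits.

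The facade also satisfies the hypothesis of Proposition 3(c). So the excess of ccGHC is unbounded for almost every budget covered by its initial interval. These are statements about long blocks and do not concern the choice $k=3$ made in [1].

## IV. Analysis

Subsection A contains five lemmas on the relaxed problem and its dyadic operating points. Subsections B–D derive the propositions from them.

### A. Operating Point Geometry

Let $p$ be a positive pmf and $P=p^k$. Expectations refer to $X\sim P$, and $U=-\log P(X)$. Put $H(f)=2^f(2-f)$ and $h(f)=H(\{f\})$. The periodic function $h$ is continuous because $H(0)=H(1)$.

Let $a$ be a power of two. On $[a,2a]$, the function $\psi$ has slope $\log a+2$. At $y=a2^\tau$ with $0\le\tau\le1$, this gives $\psi(y)/y-\log y=2-\tau-2^{1-\tau}$. Maximizing over $\tau$ yields
$$y\log y\le\psi(y)\le y\log y+\sigma y.\tag{3}$$
The slopes also show that, for real $z$,
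$$\min_{y\ge0}\,[\psi(y)-(z+2)y]=-2^zh(-z).\tag{4}$$
The minimizers in (4) form the convex hull of the powers of two in $[2^z,2^{z+1}]$.

For $\theta\in\mathbb R^m$ with $p^T\theta=0$, define
$$|\theta|^2=\sum_ip_i\theta_i^2,\qquad \Theta(x)=\frac1{\sqrt k}\sum_l\theta_{x_l},\qquad \Lambda(\theta)=\mathbb E\,2^{\Theta}.$$
Put $\kappa=(\ln2)/2$. For bounded $\theta$, Taylor expansion gives
$$\log\Lambda(\theta)=\kappa|\theta|^2+O(|\theta|^3/\sqrt k).\tag{5}$$
Let $\tilde p_i\propto p_i2^{\theta_i/\sqrt k}$ be the tilted pmf. Every pmf $y$ satisfies
$$F_p(y)-\sum_xy(x)\Theta(x)=F_{\tilde p}(y)-\log\Lambda(\theta).\tag{6}$$
Let $\Gamma(\theta)$ be the minimum of (6) over pmfs, and let $\Gamma^*=\sup_\theta\Gamma(\theta)$. Finally, put
$$G(s,\theta)=s+2-\mathbb E\big[2^{s+\Theta}h(U-s-\Theta)\big].$$

**Lemma 1.**

(a) *$G$ and $\Gamma$ are concave, $\Gamma(\theta)=\max_sG(s,\theta)$, and $0\le\Gamma(\theta)+\log\Lambda(\theta)\le\sigma$.*

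(b) *$\Gamma^*=\min\{F_p(y):y\ge0,\ \bar y=p\}\le\sigma$.*

(c) *Every minimizer $y$ of $F_p$ over pmfs satisfies $P/2\le y\le2P$.*

*Proof:* By (4),
$$G(s,\theta)=\min_{y\ge0}\Big[F_p(y)-\sum_x y(x)\Theta(x)+(s+2)\Big(1-\sum_xy(x)\Big)\Big].$$
So $G$ is a Lagrange dual function. Its constraints are $\sum y=1$ and $\theta^T\bar y=0$ for all admissible $\theta$. Together they say that $\bar y=p$. They are affine and hold at the positive vector $P$, so strong duality holds and the dual optimum is attained [12, Sec. 5.2.3].

Dualizing the first constraint alone gives the formula in (a). Dualizing all constraints gives the formula in (b). The bounds follow from (3) and (6).

For (c), the vector $y$ minimizes the Lagrangian at $\theta=0$ and an optimal $s$. By (4), $2^sP\le y\le2^{s+1}P$. Summing over blocks gives $1/2\le2^s\le1$. ∎

We will use the following fact twice.

(P) *Let $b$ be a power of two. A nonincreasing list of powers of two, each at most $b$ and with sum at least $b$, has an initial segment with sum exactly $b$.*

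Indeed, $b$ and every partial sum are multiples of the next term, so the partial sums cannot jump over $b$.

**Lemma 2.** *Let $y$ be a pmf that is constant on type classes, with $2^{-k^2}\le y\le\delta\le1/4$. Steps 2 and 3 turn $y$ into a dyadic pmf $d$ with $\|\bar d-\bar y\|_1\le2(k+1)^m\delta$ and*
$$D(d\|P)\le F_p(y)+(k+1)^m\delta\,\big(k^2+2k\log(1/p_{\min})\big).$$
*Consequently, the minimum of $D(d\|P)$ over all dyadic pmfs is $\Gamma(0)+O(2^{-ck})$, uniformly when $p_{\min}$ is bounded away from zero.*

*Proof:* In a class $T$, put $n=|T|(y_T/a-1)$. Then
$$|T|\psi(y_T)=n\cdot2a\log(2a)+(|T|-n)\,a\log a .$$
Replacing $n$ by $\lceil n\rceil$ changes the right side by $(\lceil n\rceil-n)a(\log a+2)\le0$. It raises the mass of $T$ by at most $\delta$.

By (P), Step 3 reaches the sum 1 exactly. It therefore removes mass at most $(k+1)^m\delta$. This raises $\sum d\log d$ by at most $k^2$ per unit of mass removed. The two changes of mass give the bound on $\bar d-\bar y$. That bound controls the remaining term $-k\sum_i\bar d_i\log p_i$ of $D(d\|P)$.

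For the last claim, average a minimizer of $F_p$ over all permutations of the positions. The result is again a minimizer. By Lemma 1(c), it meets the hypothesis with $\delta=2p_{\max}^k$ for large $k$. ∎

Write $\mathrm e(z)=e^{2\pi\mathrm iz}$. Since $\gamma_1=0$ and $|\sin\pi z|\ge2\|z\|$,
$$\Big|\sum_ip_i\mathrm e(n\gamma_i)\Big|^2=1-4\sum_{i<j}p_ip_j\sin^2\pi n(\gamma_i-\gamma_j)\le e^{-16p_{\min}^2\|n\gamma\|^2}.\tag{7}$$

**Lemma 3.** *Let $p$ be fixed and of infinite order, and write $N=N_k$. For every fixed $A$ and all large $k$,*
$$\big|\Gamma(\theta)-\rho_\infty+\kappa|\theta|^2\big|\le\frac1{10N^2}\qquad\text{for }|\theta|\le A/N.$$
*Moreover, $|\Gamma^*-\rho_\infty|\le1/(10N^2)$.*

*Proof:* Integration by parts gives the Fourier coefficients $\hat h_n=(\ln2-2\pi\mathrm in)^{-2}$. They are absolutely summable, so
$$G(s,\theta)=s+2-2^s\Lambda(\theta)\sum_{n\in\mathbb Z}\hat h_n\mathrm e(-ns)\phi_n^k,\tag{8}$$
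where
$$\phi_n=\sum_i\tilde p_i\,\mathrm e\big(-n\log p_i-n\theta_i/\sqrt k\big).$$
Put $s_0=\log\ln2$ and $\varrho^2=(s-s_0)^2+|\theta|^2$. We may assume $A\ge1$, and we consider the ball $\varrho\le(A+1)/N$.

By (5), the term $n=0$ together with $s+2$ equals
$$\rho_\infty+(s-s_0)-\frac{2^{s-s_0}\Lambda(\theta)-1}{\ln2}=\rho_\infty-\kappa\varrho^2+O(N^{-3}).$$

Let $\tilde\gamma$ be the vector $\gamma$ of $\tilde p$. It differs from $\gamma$ by $O(1/(N\sqrt k))$. Hence, for $0<n<N$,
$$\|n\tilde\gamma\|\ge\frac{\log k-O(1)}{\sqrt k}\ge\frac{\log k}{2\sqrt k}.$$
The integers $n$ with $\|n\tilde\gamma\|<\log k/(4\sqrt k)$ are therefore at least $N$ apart, and $0$ is one of them. Over the nonzero ones,
$$\sum|\hat h_n|\le2\sum_{j\ge1}(2\pi jN)^{-2}=\frac1{12N^2}.$$
For all other $n$, (7) gives $|\phi_n|^k\le e^{-c\log^2k}=o(N^{-2})$. Since $2^s\Lambda(\theta)\to\ln2<1$, we obtain
$$|G(s,\theta)-\rho_\infty+\kappa\varrho^2|\le\frac1{10N^2}$$
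throughout the ball.

Because $\kappa>2/10$, this implies $G(s_0\pm1/N,\theta)<G(s_0,\theta)$ for $|\theta|\le A/N$. By concavity, the maximum over $s$ lies within $1/N$ of $s_0$. This proves the first claim. In the same way, $\Gamma(\theta)<\Gamma(0)$ on the sphere $|\theta|=1/N$. So $\Gamma$ has its maximum inside that sphere, which proves the second claim. ∎

In the next two lemmas, $p$ may depend on $k$. We assume that $p_{\min}$ is bounded away from zero and that $p$ has order $M\le\sqrt k/\log k$. The sign $\approx$ denotes equality up to $O(e^{-ck/M^2})$, uniformly in $p$. Such an error absorbs any fixed power of $k$.

**Lemma 4.** *We have $\Gamma(0)\approx\Gamma^*\approx\rho_M(\tau_k)$.*

*Proof:* Write $\tau=\tau_k$ and put
$$a=2^s=M(q-1)q^{-\tau}\in[1/3,1],\qquad \alpha=\frac{q^\tau-1}{q-1},\qquad I=M\{U-s\}.$$
We have $U=-k\log p_1+\sum_l\gamma_{X_l}$. By the definition of $\tau$, the variable $I$ thus takes values in $\{0,\dots,M-1\}$.

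For $0<n<M$, we have $\|n\gamma\|\ge1/M$. Fourier inversion modulo $M$ and (7) give
$$\Pr(I=j\mid\text{the values of any set of at most four letters})\approx1/M.\tag{9}$$
Summing geometric series gives
$$\sum_{j=0}^{M-1}q^j=\frac1{q-1},\qquad \sum_{j=0}^{M-1}H(j/M)=\frac q{M(q-1)^2}.$$
It follows that
$$\Gamma^*\ge\Gamma(0)\ge G(s,0)\approx\rho_M(\tau).\tag{10}$$

For the upper bound, let $y^\circ=aP\,(q^I+\alpha\mathbf 1\{I=0\})$. Each entry attains the minimum in (4) for $z=\log P(x)+s$. If $I$ were uniform, the mean of $y^\circ/P$ would be $q^{-\tau}(1+\alpha(q-1))=1$. By (9), we get $\bar y^\circ\approx p$ and $\sum y^\circ\approx1$. Hence $F_p(y^\circ)\approx G(s,0)$.

It remains to correct the letter frequencies. Put $\nu=2\max_i|\bar y_i^\circ/p_i-1|\approx0$. If $\nu=0$, take $y=y^\circ$. Otherwise, let $y'$ give the constant block $(i,\dots,i)$ the mass
$$\frac{p_i-(1-\nu)\bar y_i^\circ}{\nu}\in[0,3p_i/2],$$
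and give all other blocks mass zero. Then $F_p(y')=O(k)$, and $y=(1-\nu)y^\circ+\nu y'$ satisfies $\bar y=p$. Lemma 1(b) and convexity give
$$\Gamma^*\le(1-\nu)F_p(y^\circ)+O(k\nu)\approx\rho_M(\tau).\qquad∎$$

The last lemma shows that, at a pmf of finite order, exact GHC optima can have very different costs.

**Lemma 5.** *Let $w$ be a fixed nonconstant vector, and suppose that $\|\tau_k\|$ is bounded away from zero. For large $k$, there are dyadic pmfs $d^-$ and $d^+$, both minimizing $D(\cdot\|P)$ over dyadic pmfs, with*
$$w^T\bar d^-\le w^Tp-\frac c{M\sqrt k},\qquad w^T\bar d^+\ge w^Tp+\frac c{M\sqrt k}.$$

*Proof:* Replacing $w$ by $-w$ exchanges the two claims, so we prove the first. Keep $a,s,\alpha,I$ from Lemma 4. Let $d$ be a minimizer of least cost, and put
$$r=d/P,\qquad Z=k^{-1/2}\sum_l(w_{X_l}-w^Tp).$$
We must show that $\mathbb E[rZ]\le-c/M$.

*1) The form of $d$.* Write $r=a2^f$. Then $f\in I/M+\mathbb Z$ or $f=-\infty$, and we set $H(-\infty)=0$. By (4), the variable $Y=a[H(I/M)-H(f)]$ is nonnegative for every such value of $f$. By Lemmas 2 and 4 and (10),
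$$\mathbb EY=D(d\|P)-G(s,0)\approx0 .$$

Note that $H(f+1)-H(f)=-f2^f$.

- If $f<0$, then $H(f)\le H(I/M-1)$, so $Y\ge a/(2M)$.
- If $f>1$, then $Y\ge a[H(f-1)-H(f)]\ge r/(2M)$.

Hence the event $f\notin[0,1]$ has probability $\approx0$ under both $P$ and $d$.

Let $\mathcal A=\{I=0,r=2a\}$ and $\mathcal B=\{I=0,r=a\}$, and let $\chi$ be the indicator of $\mathcal A$. Whenever $f\in[0,1]$, we have $r=a(q^I+\chi)$. Write $\mathbb E_0$ for expectation given $I=0$. From $\mathbb Er=1$, $|Z|=O(\sqrt k)$ and (9), we get
$$\mathbb E_0\chi\approx\alpha,\qquad \mathbb E[rZ]\approx\frac aM\,\mathbb E_0[Z\chi].\tag{11}$$

*2) An exchange.* Let $b\approx0$ be the least power of two that is at least $\max_xP(x)$. Let $z$ be the least value of $Z$ with $d(\mathcal A,Z>z)<2b$. We claim that $d(\mathcal B,Z<z)<b$.

Suppose not. Then $Z$ takes a value below $z$, so $d(\mathcal A,Z\ge z)\ge2b$ by minimality. By (P), there is a subset of $\mathcal A\cap\{Z\ge z\}$ of mass exactly $2b$ and a subset of $\mathcal B\cap\{Z<z\}$ of mass exactly $b$. Halve $d$ on the first subset and double it on the second. The result is a dyadic pmf. The two operations change the KL distance by $-b(s+2)$ and $b(s+2)$, so the result is again a minimizer. Its cost is strictly smaller, a contradiction.

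*3) The cost.* Given $I=0$, and outside an event of probability $\approx0$, we now have $\chi=1$ for $Z<z$ and $\chi=0$ for $Z>z$. By (9), $\mathbb E_0Z^j\approx\mathbb EZ^j$ for $j\le4$. With (11), this gives
$$\mathbb E_0[Z\chi]\approx\mathbb E_0[(Z-z)(\chi-\alpha)]\le-\min(\alpha,1-\alpha)\,\mathbb E_0|Z-z|+o(1).$$

The derivative of $\alpha$ with respect to $\tau$ is at least $\ln2$, so $\min(\alpha,1-\alpha)\ge\|\tau\|/2$. The second moment of $Z$ is bounded below and the fourth is bounded above. Hölder's inequality
$$\mathbb E_0Z^2\le(\mathbb E_0|Z|)^{2/3}(\mathbb E_0Z^4)^{1/3}$$
therefore gives $\mathbb E_0|Z|\ge c$. Finally, $\mathbb E_0|Z|\le2\,\mathbb E_0|Z-z|+|\mathbb E_0Z|$. Thus $\mathbb E_0[Z\chi]\le-c$, and (11) completes the proof. ∎

### B. Proof of Proposition 2 and of Proposition 1(a), (b)

Take $p=p^*$.

*1) Converse.* By (1), every feasible dyadic $d$ satisfies
$$\Delta(d)\ge\Gamma(0)+k\lambda^T(S-W\bar d)\ge\Gamma(0).\tag{12}$$

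*2) Existence of good relaxed points.* Let $L(\eta)$ be the minimum of $F_t(y)-k\mathsf D$ over all pmfs with $W\bar y\le S-\eta\mathbf 1$. If $\bar y=p^*$, then $F_t(y)-k\mathsf D=F_p(y)$. Together with Lemma 1(b), this gives $L(0)\le\min(\Delta_k,\Gamma^*)$.

Mix a minimizer for $L(0)$ with $\hat p^k$, giving the latter a suitable weight $O(\eta)$. Strict feasibility of $\hat p$ and convexity yield
$$L(\eta)\le\min(\Delta_k,\Gamma^*)+O(k\eta).\tag{13}$$

Let $y$ attain $L(\eta)$. After averaging over permutations, $y$ is constant on type classes. We check that it obeys the entry bounds of Step 1.

The cost constraints are affine and hold at a positive mixture of $P$ and $\hat p^k$. By strong duality, $y$ minimizes $F_t(y)+k\xi^TW\bar y$ over all pmfs, for some $\xi\ge0$. Up to a constant, this function is $F_{p'}$ with $p'_i\propto t_i2^{-(W^T\xi)_i}$. Lemma 1(c) gives
$$p'^k/2\le y\le2p'^k.\tag{14}$$

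By (1), (3) and (13), we have $D(y\|P)\le\sigma+o(1)<0.1$. By Pinsker's inequality, $y$ and $P$ then differ by less than $0.2$ on every event. Consider the blocks whose letter frequencies are within $k^{-1/4}$ of $p^*$. Their $P$-probability tends to 1. Their $y$-probability is therefore eventually at least $1/2$, and their $p'^k$-probability at least $1/4$. Chebyshev's inequality under $p'^k$ now forces $p'\to p^*$. So (14) implies $2^{-k^2}\le y\le\delta$ for large $k$.

*3) Finding good dyadic points.* Step 1 thus has optimal value $k\mathsf D+L(\eta)$. Apply Lemma 2 to its output, with $t$ in place of $p$. By the choice of $\eta$, the resulting $d$ is feasible, and
$$\Delta(d)\le\min(\Delta_k,\Gamma^*)+O(k^{m+2}\delta).\tag{15}$$
By (12) and (15),
$$\Gamma(0)\le\Delta_k\le\Gamma^*+O(k^{m+2}\delta).$$
Lemmas 3 and 4 now give Proposition 1(a) and (b), and Lemma 1(b) gives the bound by $\sigma$. In both cases $\Gamma^*-\Gamma(0)\to0$, so (12) and (15) also give $k\lambda^T(S-W\bar d)\to0$.

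*4) Complexity.* Use one variable for $y_T$ and one for $\psi(y_T)$ in each type class. On the permitted range, $\psi$ has at most $k^2$ pieces. Step 1 is therefore a linear program with $O(k^m)$ variables and $O(k^{m+2})$ constraints. Approximating each $\log t_i$ to within $2^{-k^2}$ changes the objective by at most $k2^{-k^2}=o(\delta)$. All coefficients then have polynomially many bits, so the program can be solved in polynomial time. Steps 2 and 3 need only the sizes of at most $2(k+1)^m$ groups of blocks. ∎

### C. Proof of Proposition 1(c)

Put $\beta_i=-\log p_i$. For almost every $p$ and every $\varepsilon>0$, there is $c_\varepsilon>0$ such that, for all $n\ne0$,
$$\|n\gamma\|\ge c_\varepsilon|n|^{-1/(m-1)-\varepsilon},\qquad \|n\beta\|\ge c_\varepsilon|n|^{-1/m-\varepsilon}.\tag{16}$$

The first bound follows from the Borel–Cantelli lemma, because $p\mapsto(\gamma_2,\dots,\gamma_m)$ is a diffeomorphism onto $\mathbb R^{m-1}$. Kleinbock and Margulis [13] proved that the second bound holds at almost every point of any connected analytic submanifold of $\mathbb R^m$ that lies in no affine hyperplane. The hypersurface $\sum_i2^{-\beta_i}=1$ qualifies, since each coordinate can tend to infinity while the others stay bounded.

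Let $p^*$ satisfy (16). Then $N_k=k^{(m-1)/2-o(1)}$, and part (a) gives the upper bound.

For the lower bound, use (12) and (8) at $s=s_0$ and $\theta=0$:
$$\Delta_k-\rho_\infty\ge R(k):=\sum_{n\ne0}b_n\phi_n^k,\qquad b_n=-(\ln2)\,\hat h_n\mathrm e(-ns_0).$$
Here $\phi_n=\sum_ip_i\mathrm e(n\beta_i)$ does not depend on $k$, and $|b_n|$ has exact order $n^{-2}$.

Dirichlet's theorem gives $1\le n_0\le K^{(m-1)/2}$ with $\|n_0\gamma\|=O(K^{-1/2})$. By the equality in (7), $|\phi_{n_0}|^k\ge c$ for $k<2K$. Consider the weighted average
$$\frac1K\sum_{k=K}^{2K-1}R(k)\big(1+\cos\arg(b_{n_0}\phi_{n_0}^k)\big).\tag{17}$$
Expand the cosine into exponentials. For each $n\neq0$ and $j\in\{-1,0,1\}$, we get the average of a geometric sequence with ratio $\phi_n(\phi_{n_0}/|\phi_{n_0}|)^j$ and coefficient of modulus at most $|b_n|$. The two terms with $n+jn_0=0$ are positive and contribute at least $cK^{-(m-1)}$.

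Call $n$ *resonant* if $\|n\gamma\|\le\log K/(2\sqrt K)$. The resonant integers include $0$ and are at least $N_K$ apart. The remaining terms of (17) fall into three groups.

- By (7), the nonresonant $n$ contribute $O(e^{-c\log^2K})$.
- The resonant $n$ with $|n|>K^{(2m-1)/4}$ contribute $O(N_K^{-1}K^{-(2m-1)/4})=K^{-(m-1)-1/4+o(1)}$.
- For any other resonant $n$, put $n'=n+jn_0\ne0$. Then $\|n'\gamma\|=O(K^{-1/2}\log K)$, while (16) gives $\|n'\beta\|\ge K^{-1/2+1/(4m)-o(1)}$. Since $\beta_i=\beta_1+\gamma_i$, the same lower bound holds for $\|n'\beta_1\|$. The ratio of the geometric sequence has modulus at most 1 and argument $2\pi n'\beta_1+O(K^{-1/2}\log K)$. Its distance from 1 is therefore at least $cK^{-1/2}$, so the average is $O(K^{-1/2})$. These terms contribute $O(K^{-1/2}N_K^{-2})$ in total.

All three contributions are $o(K^{-(m-1)})$, so (17) is at least $cK^{-(m-1)}$. The weights in (17) lie in $[0,2]$. Hence some $R(k)$ with $K\le k<2K$ is at least half of this value. ∎

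### D. Proof of Proposition 3

*1) Upper bound.* Take $p=p^*$ and write $\xi=\lambda+\vartheta/\sqrt k$. By (1), the GHC output $d$ at $\xi$ attains
$$g(\vartheta)=\min_{d\text{ dyadic}}\big[D(d\|P)+\vartheta\sqrt k\,(w^T\bar d-S)\big].$$
The function $g$ is concave, and $\sqrt k(w^T\bar d-S)$ is a supergradient at $\vartheta$.

Put $\theta=-\vartheta(w-S\mathbf 1)$ and $V=\sum_ip_i(w_i-S)^2>0$. By (6) and Lemma 2 applied to $\tilde p$, we have $g(\vartheta)=\Gamma(\theta)+O(2^{-ck})$ for bounded $\vartheta$.

For the general bound, set $(N,\rho)=(1,0)$ and use Lemma 1(a) and (5). For $M=\infty$, set $(N,\rho)=(N_k,\rho_\infty)$ and use Lemma 3. In either case, for every fixed $A$ and large $k$,
$$|g(\vartheta)-\rho+\kappa V\vartheta^2|\le N^{-2}\qquad\text{for }|\vartheta|\le A/N.\tag{18}$$

Choose $A_0>0$ with $\kappa VA_0^2>2$. Then $g(\pm A_0/N)<g(0)$. By concavity, the GHC output is infeasible for $\vartheta\le-A_0/N$ and feasible for $\vartheta\ge A_0/N$. For large $k$, the output is therefore infeasible at $\ell_0$ and feasible at $u_0$. Bisection preserves this property of the endpoints, so $d_k^{\rm cc}$ is feasible.

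Since $\sqrt k\,\epsilon\le1/N$, the final $u$ corresponds to some $\vartheta$ with $|\vartheta|\le(A_0+1)/N$. By (18), every supergradient there is at least
$$N\,[g(\vartheta+1/N)-g(\vartheta)]\ge-O(1/N).$$
Therefore
$$\Delta(d_k^{\rm cc})=g(\vartheta)+uk\,(S-w^T\bar d_k^{\rm cc})=\rho+O(\sqrt k/N).$$
For $m\ge3$, (16) gives $\sqrt k/N_k\to0$. This proves (a).

*2) A criterion for large excess.* Let $p^{(\xi)}_i\propto t_i2^{-\xi w_i}$. Consider a sequence of blocklengths and of multipliers $\xi=\xi_k$ with three properties:

- $\xi$ is not a grid point;
- $p^{(\xi)}$, of order $M$, satisfies the hypotheses of Lemma 5;
- $|\xi-\lambda|=o(1/(M\sqrt k))$.

We claim that along this sequence,
$$\Delta(d_k^{\rm cc})\ge c\sqrt k/M.\tag{19}$$

We have $w^Tp^{(\xi)}=S+O(|\xi-\lambda|)$. So Lemma 5 gives two minimizers $d^\pm$ of (2) at $\xi$ whose costs lie on opposite sides of $S$, at distance at least $c/(M\sqrt k)$.

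Adding the optimality inequalities for two distinct multipliers shows that any minimizer at the larger multiplier costs at most as much as any minimizer at the smaller one. Comparison with $d^+$ shows that all GHC outputs below $\xi$ are infeasible. The final $u$ is a grid point with a feasible output, so $u>\xi$. Comparison with $d^-$ gives $w^T\bar d_k^{\rm cc}\le S-c/(M\sqrt k)$. Now (1) gives (19).

*3) Finite order.* For (b), apply the criterion with $\xi=\lambda$. Only the condition on $\tau_k$ needs checking.

If $M\log p_1^*\notin\mathbb Z$, then $\|\tau_k\|+\|\tau_{k+1}\|\ge\|M\log p_1^*\|>0$, which suffices.

Otherwise $\tau_k$ is constant, and $M\ge2$ because $p^*$ is not dyadic. If the constant were zero, we would have $M(q-1)=q^j$ for an integer $j$. By Eisenstein's criterion, $1,q,\dots,q^{M-1}$ are linearly independent over $\mathbb Q$. But $q^j$ is a rational multiple of just one of them, a contradiction. This proves (b).

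*4) Almost every budget.* In case (c), each entry of the vector $\gamma$ of $p^{(\xi)}$ is either $0$ or $\gamma(\xi)$, where $\gamma(\xi)$ is a nonconstant affine function. If $\gamma(\xi)=n/M$ in lowest terms, then $p^{(\xi)}$ has order $M$.

The finite orders that occur at grid points form a set of density zero. Indeed, if two grid points give rational values, then the denominators at all grid points divide numbers $Q2^i$ with one fixed $Q$.

Let $\mathcal M$ consist of all other integers $M\ge4$ with $\|M\log\ln2\|\le1/8$. This set has positive lower density, by equidistribution or by periodicity. Euler's function satisfies $\sum_{M\le x}M/\varphi(M)=O(x)$. Hence $\varphi(M)/M\ge c$ on a subset of $\mathcal M$ of positive lower density.

Put $\omega(M)=1/(M\log M\log\log M)$ on $\mathcal M$ and $\omega(M)=0$ elsewhere. Partial summation gives $\sum\omega(M)\varphi(M)/M=\infty$. Koukoulopoulos and Maynard [14] proved that this divergence implies that almost every real number lies within $\omega(M)/M$ of infinitely many reduced fractions $n/M$.

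The map $S\mapsto\gamma(\lambda)$ is a diffeomorphism onto its image. So, for almost every $S$, there are infinitely many $M\in\mathcal M$ with a multiplier $\xi$ such that $p^{(\xi)}$ has order $M$ and
$$|\xi-\lambda|=O\Big(\frac1{M^2\log M\log\log M}\Big).$$
By the definition of $\mathcal M$, no such $\xi$ is a grid point.

Put $K=\lceil M^2\log^2M\log\log M\rceil$. By Dirichlet's theorem, some $k\in\{K,2K,\dots,8K\}$ has $\|Mk\log p_1^{(\xi)}\|\le1/8$. Moreover,
$$M\log(M(q-1))=M\log\ln2+\tfrac12+O(1/M).$$
Hence $\|\tau_k\|\ge1/4-o(1)$ for the pmf $p^{(\xi)}$.

The ratio $\sqrt k/M$ has exact order $\log k\,\sqrt{\log\log k}$. In particular, $M\le\sqrt k/\log k$ for large $M$, and $|\xi-\lambda|M\sqrt k\to0$. The criterion applies, and (19) gives
$$\Delta(d_k^{\rm cc})\ge c\log k\,\sqrt{\log\log k}$$
for infinitely many $k$. This proves (c). ∎
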